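# How Many Outliers Can Non-convex Isotonic Regression Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isotonic regression with a non-convex loss can be solved globally, and it can survive a majority of outliers. We determine how far this robustness extends when the outliers are uniform and the loss is concave in the squared residual. Out of $n$ observations, the number of clean ones that a truncated loss needs is of order $\sqrt n$ times an explicit $\ell_{4/3}$-norm of the loss. Bounded losses of a fixed shape need $\sqrt n$, whatever their scale. The truncated Student loss needs only $\sqrt n/(\log n)^{1/4}$, and no loss in the class, truncated or not, needs fewer. Estimators of another form can pass this barrier.

## 1 Introduction

Let $\mathcal X_n$ be the set of non-decreasing vectors in $[0,1]^n$. Bach [1] used submodularity to compute, to any additive precision, the estimator

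$$\hat x\in\arg\min_{x\in\mathcal X_n}\ \sum_{i=1}^n G(x_i-z_i) \tag{1}$$

for non-convex losses $G$. In his experiments, the Student loss $\log(1+t^2/\kappa^2)$ withstands 75% of corrupted data but not 90%. He leaves a statistical study open. Since the algorithms do not depend on the shape of $G$, we ask which loss is the most robust, and where it breaks down.

An adversary who controls half of the data can plant a second monotone signal, so we consider random outliers. For an unknown $x^*\in\mathcal X_n$, and independently over $i$,

$$z_i=x_i^*\ \text{ with probability }\alpha,\qquad z_i=u_i\sim \mathrm{Unif}[-1,2]\ \text{ otherwise.}$$

With $d(x,y)^2=\frac1n\sum_i(x_i-y_i)^2$, the *risk* is $\sup_{x^*}\mathbb E\,d(\hat x,x^*)^2$. An estimator is *consistent* if its risk tends to zero. Both $\alpha$ and $G$ may depend on $n$.

Breakdown points of isotonic M-estimators under a fixed contamination fraction are studied in [2]. When $\alpha\to0$, the benchmark is to count the points on a monotone curve. This needs order $\sqrt n$ clean points, the length of the longest increasing subsequence of the outliers [3, 4]. Logarithmic gains are known for the related problem of *detecting* a path in Gaussian noise, using linear or polynomial test statistics [5, 6]. To our knowledge, neither a gain over $\sqrt n$ nor a barrier for a whole class of losses was known for Eq. (1).

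Our analysis builds on ideas from the $\sqrt n(\log n)^{3/4}$ theorem for upward matchings [7, 8, 9]. We use Talagrand's square-summable sequences of nets [10] for the upper bound, and Shor's successive triangular perturbations [7] for the lower bound. Here both must be made sharp for an arbitrary weighting of the scales.

Our contributions are as follows:

- In Section 3, we give the breakdown threshold of each truncated loss. We deduce that some loss in the class makes Eq. (1) consistent **if and only if $\alpha\sqrt n\,(\log n)^{1/4}\to\infty$**.
- In Sections 4 and 5, we prove the underlying estimate. It determines, up to universal constants, how well a monotone vector can fit pure outliers under each loss.
- In Appendix A, we adapt the tests of [6] to obtain a consistent estimator in a regime where all these losses fail.

## 2 Losses as Mixtures of Truncated Squares

The symbols $c$, $C$ and $\lesssim$ refer to universal positive constants, except in the appendix.

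**Definition.** We call $G$ *admissible* if it is even, $G(0)=0$, and $s\mapsto G(\sqrt s)$ is concave and non-decreasing. This is the concavity used for majorization-minimization in [1]. Residuals lie in $[-2,2]$, and we normalize $G(2)=1$. The integral representation of concave functions gives a probability measure $\nu$ on $[0,2]$ such that

$$K(t):=1-G(t)=\int (1-t^2/r^2)_+\,\nu(dr),$$

where the integrand is $1_{t=0}$ for $r=0$. We call $G$ *truncated* if it is constant on $[1,2]$, that is, if $\nu((1,2])=0$.

**Examples.** The class contains $|t|^p$ for $0<p\le2$, the truncated square, and the Huber, Student, Tukey, Welsch, Geman–McClure and 0-1 losses.

**Dyadic weights.** Let $J=\lfloor\log_4n\rfloor+1$, so that $\sqrt n<2^J\le2\sqrt n$. Partition $[0,2]$ into

$$D_0=(\tfrac12,2],\qquad D_j=(2^{-j-1},2^{-j}]\ \ (0<j<J),\qquad D_J=[0,2^{-J}].$$

Define

$$w_j=\nu(D_j),\qquad \|G\|_n=\Big(\sum_{j=0}^Jw_j^{4/3}\Big)^{3/4}.$$

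Replacing $n$ by $m\le n$ merges the last weights. Hölder's inequality thus gives

$$(J+1)^{-1/4}\le\|G\|_n\le1,\qquad \|G\|_n\le\|G\|_m\le\big(2+\log_4\tfrac nm\big)^{1/4}\|G\|_n. \tag{2}$$

**Fit to the outliers.** Let $b(t)=\mathbb E K(t-u_1)$ and

$$X(x)=\sum_{i=1}^n\big[K(x_i-u_i)-b(x_i)\big].$$

On $[0,1]$ we have $3b'(t)=K(1+t)-K(2-t)$. Hence $b$ is symmetric about $\frac12$ and non-decreasing on $[0,\frac12]$, and it is constant when $G$ is truncated.

**Standard tools.** Besides Bernstein's inequality, symmetrization and contraction, we use three facts. In the last two, $\mathcal F$ is a class of functions $f(i,u)$ bounded by $1$, with $\mathbb Ef(i,u_1)=0$ for each $i$, and $Y=\sup_{\mathcal F}|\sum_if(i,u_i)|$.

- **(T1)** $\mathcal X_n$ is covered by $e^{C/t}$ brackets $\{x:x^-\le x\le x^+\}$ with $d(x^-,x^+)\le t$ [12, Theorem 2.7.5].
- **(T2)** $(\mathbb EY^2)^{1/2}\lesssim\mathbb EY+1$ [11, Theorem 6.20].
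- **(T3)** Give $(i,u)$ the uniform law. Suppose that all $f$ have $L_2$-norm less than $\sigma$, and let $\mathcal I=\int_0^\sigma\sqrt{1+\log N_{[\,]}(t)}\,dt$, where $N_{[\,]}$ is the $L_2$ bracketing number of $\mathcal F$. Then $\mathbb EY\lesssim\sqrt n\,\mathcal I+\mathcal I^2/\sigma^2$ [12, Lemma 3.4.2].

The reference states (T3) for $n$ i.i.d. pairs $(i,u)$. Our form follows by using Jensen's inequality twice: first discard the indices drawn more than once, then use that each index is drawn exactly once with the same probability, which is at least $1/e$.

## 3 The Breakdown Threshold

Let $S=\sqrt n\,\|G\|_n$, which tends to infinity by Eq. (2). Sections 4 and 5 prove that

$$\mathbb E\sup_{\mathcal X_n}|X|\lesssim S, \tag{3}$$

$$\mathbb E\sup_{\mathcal X_n\cap[a,a+1/q]^n}X\lesssim S/\sqrt q\qquad\text{for integers } q\ge1 \text{ and } 0\le a\le 1-1/q, \tag{4}$$

$$\mathbb E\sup_{\mathcal X_n\cap[1/2,3/4]^n}X\gtrsim S\qquad\text{for }n\ge C. \tag{5}$$

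These estimates imply the main result.

**Proposition 1.** *Let $G=G_n$ be admissible losses, let $\hat x$ be any measurable minimizer in Eq. (1), and put $\Lambda_n=\alpha\sqrt n/\|G\|_n$.*

*(a) If $\hat x$ is consistent, then $\Lambda_n\to\infty$.*

*(b) If $G$ is truncated, the risk is at most $C\big(\Lambda_n^{-1}+(\alpha n)^{-1/2}\big)$. Hence $\hat x$ is consistent if and only if $\Lambda_n\to\infty$.*

**Proof.** Let $\delta_i$ indicate that observation $i$ is clean, and let $X'$ be the part of $X$ coming from the indices with $\delta_i=0$. By Jensen's inequality, Eqs. (3) and (4) also hold for $X'$ and for its restrictions to intervals of indices. The estimator maximizes

$$Q(x)=\sum_iK(x_i-z_i)=X'(x)+\sum_i(1-\delta_i)b(x_i)+\sum_i\delta_iK(x_i-x_i^*).$$

*(b)* Here $b$ is constant and $G(t)\ge t^2$ on $[-1,1]$. So $Q(\hat x)\ge Q(x^*)$ gives

$$\sum_i\delta_i(\hat x_i-x_i^*)^2\le2\sup|X'|.$$

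The sequences $\hat x_i^2$, $\hat x_ix_i^*$ and $(x_i^*)^2$ belong to $\mathcal X_n$. By Abel summation, replacing $\delta_i$ by $\alpha$ changes the left side by at most $4\max_k|\sum_{i\ge k}(\delta_i-\alpha)|$. This has mean $O(\sqrt{\alpha n})$ by Doob's inequality. Dividing by $\alpha n=\Lambda_nS$ gives the risk bound.

*(a)* Suppose that $\alpha n\le\Lambda S$ along a subsequence, for a fixed $\Lambda\ge1$. Let $\beta=b(\frac12)-b(\frac14)\in[0,1]$, and let $C_1$ be a large constant.

*Case 1: $\beta n\ge C_1\Lambda S$.* Take $x^*=0$. If $d(\hat x,0)^2\le\frac1{64}$, then at least $3n/4$ coordinates of $\hat x$ are at most $\frac14$. Comparing $\hat x$ with the constant vector $\frac12$ then gives

$$\tfrac34\beta n\le2\sup|X'|+2\sum_i\delta_i.$$

The right side has mean $O(\Lambda S)$. For large $C_1$ this event has probability at most $\frac12$, so the risk is at least $\frac1{128}$.

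*Case 2: $\beta n<C_1\Lambda S$.* Take $x^*\equiv\frac12$ and put $V=Q(\hat x)-Q(x^*)\ge0$. Let $m=\lceil\eta n\rceil$. Consider vectors $x\in\mathcal X_n\cap[\frac12,\frac34]^n$ that equal $\frac12$ outside the last $m$ indices. For each of them,

$$V\ge X(x)-X(x^*)-\beta m-2\sum_{i>n-m}\delta_i.$$

Apply Eq. (5) to these $m$ indices, and use $\|G\|_m\ge\|G\|_n$. Taking $\eta$ to be a small multiple of $\Lambda^{-2}$, we get for large $n$

$$\mathbb EV\ge c\sqrt\eta\,S-C\eta\Lambda S\gtrsim S/\Lambda. \tag{6}$$

We now show that vectors near $x^*$ cannot gain this much. Both $b$ and $K(\cdot-\frac12)$ are maximal at $\frac12$, so $V\le X'(\hat x)-X'(x^*)$. In particular, $\mathbb EV^2\lesssim S^2$ by (T2).

Fix an even $q\ge4$, and let $A$ be the event $d(\hat x,x^*)^2\le q^{-3}$. On $A$, monotonicity forces $|\hat x_i-\frac12|\le1/q$ outside the first and last $\lceil n/q\rceil$ indices. Thus $V1_A$ is at most a sum of three non-negative suprema, one for each range of indices. We bound the two outer ones by Eqs. (3) and (2), and the middle one by Eq. (4). This gives $\mathbb EV1_A\lesssim q^{-1/4}S$.

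Eq. (6) and the Cauchy–Schwarz inequality now yield

$$1/\Lambda\lesssim q^{-1/4}+\mathbb P(A^c)^{1/2}.$$

When $q$ is a large multiple of $\Lambda^4$, we obtain $\mathbb P(A^c)\gtrsim\Lambda^{-2}$. The risk is at least $q^{-3}\mathbb P(A^c)$, so it stays bounded away from zero. ∎

**Proposition 2.** *There are admissible losses making Eq. (1) consistent if and only if $\alpha\sqrt n(\log n)^{1/4}\to\infty$. In that case one may take*

$$G(t)\propto\log\big(1+\min\{t^2,1\}/\kappa^2\big),\qquad\kappa=n^{-1/2}.$$

**Proof.** Necessity follows from Proposition 1(a) and Eq. (2).

For the displayed loss, consider $\nu$ before normalization, in the variable $y=r^2$. It has density $y/(\kappa^2+y)^2$ on $(0,1)$ and an atom of mass $1/(1+\kappa^2)$ at $1$. Its total mass is $\log(1+n)$, and each $D_j$ has mass $O(1)$. Hence $\|G\|_n\le(\max_jw_j)^{1/4}\lesssim(\log n)^{-1/4}$, and Proposition 1(b) applies. ∎

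**Other losses.** If $G\propto G_0(\cdot/\kappa_n)$ for a fixed bounded $G_0$ and $\kappa_n\le1$, then $\max_j w_j$ stays bounded below, and consistency requires $\alpha\sqrt n\to\infty$. The same holds for the Student loss with $\kappa=1/n$, for which $w_J\gtrsim1$. Taking $\kappa$ too small therefore loses the gain.

**Computation.** The loss of Proposition 2 is $O(\sqrt n)$-Lipschitz. The discretization of [1] with $O(n^{3/2})$ levels thus solves Eq. (1) within an additive error of $1$, in polynomial time. Since $S\to\infty$, such an error does not affect the proofs above.

## 4 Upper Bound on the Fit to Outliers

### 4.1 Nets for monotone vectors

By (T1), $O(2^m)$ bits describe any monotone vector with precision $2^{-m}$. The next proposition shows that no vector is this hard to describe at many scales at once.

**Proposition 3.** *There are sets $T_0\subset T_1\subset\dots\subset\mathcal X_n$ with $\log|T_m|\lesssim2^m$ such that $\sum_m4^md(x,T_m)^2\lesssim1$ for all $x\in\mathcal X_n$.*

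**Proof.** Let $n\le2^N<2n$. Extend $x$ to the indices $0,\dots,2^N$ by repeating its end values, and let $f$ interpolate $f(i2^{-N})=x_i$ linearly.

For a dyadic interval $I$ of length $2^{-l}$, with $l<N$, let $s_I$ be the mean slope of $f$ on $I$. Let $s_I+d_I$ and $s_I-d_I$ be the mean slopes on its left and right halves. Then $|d_I|\le s_I$, and $f$ is an affine function plus $\sum_Id_I\operatorname{dist}(\cdot,I^c)$. Write $\operatorname{av}_l$ for the average over intervals of length $2^{-l}$.

The quantity $\operatorname{av}_l\sqrt{1+s_I}$ lies in $[1,\sqrt2]$. By concavity, it decreases from level $l$ to level $l+1$ by at least $c\operatorname{av}_l[d_I^2(1+s_I)^{-3/2}]$. Since $\operatorname{av}_l(1+s_I)\le2$, Hölder's inequality with exponents $\frac52$ and $\frac53$ gives

$$e_l:=\big(\operatorname{av}_l|d_I|^{4/5}\big)^{5/4}\lesssim\big(\operatorname{av}_l[d_I^2(1+s_I)^{-3/2}]\big)^{1/2}.$$

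Therefore $\sum_le_l^2\lesssim1$.

Fix $m$. Let $\bar e_l$ be the least positive multiple of $2^{-m}$ that is at least $e_l$, and let $\tau_l=2^{3(l-m)/2}$. Round each $d_I$ toward zero to $a_I\tau_l\bar e_l$, with $a_I\in\mathbb Z$. Round $f(0)$ and $f(1)$ to multiples of $4^{-m}$.

*Number of outcomes.* At level $l$ we have $\sum_I|a_I|^{4/5}\le A_l:=2^{m-(l-m)/5}$. In particular, all $a_I$ vanish for $l>6m$. For every $t>0$, the number of integer vectors satisfying this bound is at most

$$e^{tA_l}\Big(\sum_{p\in\mathbb Z}e^{-t|p|^{4/5}}\Big)^{2^l}.$$

For $l\le m$, take $t=\tau_l^{4/5}$; the logarithm is $O(2^l(1+m-l))$. For $l>m$, take $t=l-m$; the logarithm is $O((l-m)A_l+2^le^{m-l})$. These bounds sum to $O(2^m)$. The end values and the $\bar e_l$ with $l\le6m$ take $O((m+1)^2)$ further bits.

*Error.* The error on $d_I$ is at most $\min\{|d_I|,\tau_l\bar e_l\}$, whose root mean square is at most $\bar e_l\min\{\tau_l,\tau_l^{3/5}\}$. The tents at level $l$ have disjoint interiors and height at most $2^{-l}$. So the rounded vector $y$ satisfies

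$$2^md(x,y)\lesssim2^{-m}+\sum_l2^{-|l-m|/10}e_l.$$

By Young's inequality, the right side has bounded $\ell_2$-norm in $m$. Finally, project all rounded vectors onto the convex set $\mathcal X_n$, and take unions to make the sets increasing. ∎

### 4.2 Summing over the scales

**Proposition 4.** *Eqs. (3) and (4) hold for every admissible loss.*

**Proof.** Write $K=\sum_jw_jK_j$ and $X=\sum_jw_jX_j$, where $K_j$ corresponds to $\nu$ conditioned on $D_j$.

*The coarsest scale.* The kernel $K_0$ is $4$-Lipschitz. Symmetrization, contraction and Abel summation give

$$\mathbb E\sup_{x\in\mathcal X_n\cap[a,a+h]^n}|X_0(x)-X_0(a,\dots,a)|\lesssim h\sqrt n. \tag{7}$$

In particular, $\mathbb E\sup|X_0|\lesssim\sqrt n$.

*The finest scale.* We have $0\le K_J(t)\le1_{|t|\le2^{-J}}$. Take the $e^{C\sqrt n}$ brackets of size $n^{-1/2}$ from (T1). For each bracket, the number $N$ of indices with $u_i\in[x_i^--2^{-J},x_i^++2^{-J}]$ is a sum of independent indicators with mean $O(\sqrt n)$. Hence $\mathbb E\max N\le\log\sum\mathbb Ee^N\lesssim\sqrt n$. The centering term is also $O(\sqrt n)$, so $\mathbb E\sup|X_J|\lesssim\sqrt n$.

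*The intermediate scales.* Let $0<j<J$, and let $[s,t]\subset[0,1]$. The oscillation of $K_j(\cdot-u)$ over $[s,t]$ is at most $\min\{1,2^{j+2}(t-s)\}$. It vanishes unless $u$ is within $2^{-j}$ of $[s,t]$. Thus

$$\mathbb EK_j(t-u_1)^2\lesssim2^{-j},\qquad \mathbb E\big[\operatorname{osc}_{[s,t]}K_j(\cdot-u_1)\big]^2\lesssim2^j(t-s)^2. \tag{8}$$

Apply Bernstein's inequality with failure probability $2e^{-\lambda2^m}$, take a union bound, and integrate over $\lambda\ge C$. We obtain a random variable $Z$ with $\mathbb EZ\lesssim1$ such that, for all $m$, all $j\le2m$ and all $y,y'\in T_m$,

$$|X_j(y)|\le Z\big(\sqrt{n2^{m-j}}+2^m\big),\qquad |X_j(y)-X_j(y')|\le Z\big(\sqrt{n2^{m+j}}\,d(y,y')+2^m\big).$$

Given $x$ and $k\ge1$, let $m_k$ be the least integer $m\ge k/2$ with $d(x,T_m)\le2^{-k}$. Let $\pi_kx$ be a nearest point of $T_{m_k}$, and let $\varepsilon_k=2^{m_k-k}$. Either $m_k=\lceil k/2\rceil$ or $2^{-k}<d(x,T_{m_k-1})$. So Proposition 3 gives

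$$\sum_k\varepsilon_k^2\lesssim1+\sum_{m\ge1}4^md(x,T_{m-1})^2\lesssim1. \tag{9}$$

In particular, $2^{m_k}\lesssim2^k$. Telescoping from $\pi_jx$ to $\pi_{k_j}x$, where $k_j=\lceil(j+J)/2\rceil$, yields

$$|X_j(\pi_{k_j}x)|\lesssim Z\sqrt n\Big(\sum_{k\ge j}2^{-(k-j)/2}\sqrt{\varepsilon_k}+2^{-(J-j)/2}\Big). \tag{10}$$

For the remainder, apply (T3) to the centered functions $K_j(x_i-u)-K_j(y_i-u)$, where $x,y\in\mathcal X_n$ and $d(x,y)\le2^{-k_j}$. By Eq. (8) and (T1), we may take $\sigma=C2^{j/2-k_j}$, and $\log N_{[\,]}(t)\lesssim2^{j/2}/t$. Then $\mathcal I\lesssim2^{(j-k_j)/2}$, and

$$\mathbb E\sup_x|X_j(x)-X_j(\pi_{k_j}x)|\lesssim\sqrt n\,2^{(j-k_j)/2}+2^{k_j}\lesssim\sqrt n\,2^{-(J-j)/4}. \tag{11}$$

Multiply Eqs. (10) and (11) by $w_j$ and sum over $j$. For each $x$ and each shift $p\ge0$, Hölder's inequality and Eq. (9) give

$$\sum_{0<j<J}w_j\sqrt{\varepsilon_{j+p}}\le\|G\|_n\Big(\sum_k\varepsilon_k^2\Big)^{1/4}\lesssim\|G\|_n.$$

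All other terms, including $j=0$ and $j=J$, contribute $O(\sqrt n\max_jw_j)$ in total. This proves Eq. (3).

*Narrow strips.* Eq. (7) handles the part $w_0X_0$ of Eq. (4). The rest of the kernel is supported in $[-\frac12,\frac12]$, so its expected supremum $\Gamma$ over $\mathcal X_n\cap[a,a+1/q]^n$ does not depend on $a$. Split $qn$ indices into $q$ consecutive blocks, and confine the $p$-th block to $[\frac{p-1}q,\frac pq]$. Eq. (3) for this part of the kernel gives $q\Gamma\lesssim\sqrt{qn}\,\|G\|_{qn}\le\sqrt q\,S$. ∎

## 5 Lower Bound on the Fit to Outliers

**Proposition 5.** *Eq. (5) holds for every admissible loss.*

**Proof.** We build two random monotone vectors, one for the weight $w_J$ and one for all other weights.

*The finest scale.* Start from $x_0=\frac12$. Jump to $x_i=u_i$ if $u_i-x_{i-1}\in[2^{-J},2^{1-J}]$ and fewer than $2^{J-3}$ jumps have occurred. Otherwise set $x_i=x_{i-1}$. Then $x_i\le\frac34$, and the expected number of jumps is at least $c\sqrt n$.

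The difference $K(x_i-u_i)-K(x_{i-1}-u_i)$ is at least $w_J$ at a jump and zero elsewhere. Also $\mathbb EK(x_{i-1}-u_i)=\mathbb Eb(x_{i-1})$. Summing over $i$ gives

$$\mathbb EX(x)\ge cw_J\sqrt n-1. \tag{12}$$

*Parameters for the other scales.* We may assume that $n$ is a power of two. Indeed, rounding $n$ down to one leaves $J$ unchanged, and the remaining coordinates can be set to $\frac34$.

Choose a residue class $\mathcal J\subset\{0,\dots,J-1\}$ modulo $8$ that carries at least one eighth of $\sum_{j<J}w_j^{4/3}$. Put $W=(\sum_{j\in\mathcal J}w_j^{4/3})^{3/4}$, which we may assume positive. For $j\in\mathcal J$, define

$$\eta_j=2^{-j/2}+\sum_{k\in\mathcal J,\ k\le j}2^{-(j-k)/2}(w_k/W)^{2/3}.$$

Then $\sum\eta_j^2\lesssim1$ and $\eta_{j+8}\ge\eta_j/16$.

Let $\theta\le\frac1{16}$ be a power of two, and let $\varepsilon_j$ be the power of two in $[\theta\eta_j,2\theta\eta_j)$. Fix $\theta$ as a universal constant small enough that $\sum\varepsilon_j^2\le\frac1{128}$. Put

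$$\rho_j=\theta2^{-j},\qquad\ell_j=\rho_j/(2\varepsilon_j).$$

The $\ell_j$ are powers of two, with $\ell_j\le\frac12$ and $\ell_{j+8}\le\ell_j/2$. Since $4^j\le n$, we also have $n\ell_j\gtrsim\sqrt n$ and $n\ell_j\rho_j\gtrsim1$.

*Construction.* Start from $f(t)=\frac12+\frac t4$ on $[0,1]$, and process $j\in\mathcal J$ in increasing order. At stage $j$, the function $f$ is affine on each dyadic interval $I$ of length $\ell_j$. Call $I$ *active* if the slope there is at least $\frac18$.

On each active $I$, add the tent $\sigma_I\varepsilon_j\operatorname{dist}(\cdot,I^c)$, which has height $\rho_j/4$ and a sign $\sigma_I$ chosen below. Since $\varepsilon_j\le\frac18$, the function stays non-decreasing, and its end values do not change. After the last stage, set $x_i=f(i/n)$.

To choose the signs, let $y_i=f(i/n)$ at the start of stage $j$. For each $i$, reveal whether $u_i$ lies in the upper zone $y_i+[\rho_j,2\rho_j]$, in the lower zone $y_i-[\rho_j,2\rho_j]$, or in neither. Index $i$ *votes* in $I$ if $i/n$ lies in the middle half of $I$ and $u_i$ lies in one of its two zones. Its vote $\phi_i$ is $+1$ for the upper zone and $-1$ for the lower one. Let $\sigma_I$ be the majority of the $N_I$ votes, with ties broken by a fair coin.

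All later zones of index $i$ lie in $(y_i-\rho_j,y_i+\rho_j)$, so the zones of different stages are disjoint. Given the information revealed before stage $j$, the $u_i$ are independent. Each $u_i$ not yet found in a zone is uniform outside its earlier zones. Consequently, given this past and the set of voters, the votes are independent fair signs, and $\sigma_I$ is a fair sign.

*Gain from one interval.* At any stage, let $\Phi_i(u)$ be the average of $K(x_i-u)-b(x_i)$ when the signs already chosen are fixed and all remaining signs are replaced by fair coins. Initially $\mathbb E\Phi_i(u_i)=0$, and at the end $\sum_i\Phi_i(u_i)=X(x)$.

For $i/n$ in an active interval $I$, stage $j$ changes $\Phi_i$ by $\sigma_Ih_i$. Here $h_i$ is half the difference between the two continuations, so it is determined by the past. For inactive intervals, $\Phi_i$ does not change.

Condition on the past and on the set of voters. If $i$ does not vote, then $u_i$ is independent of $\sigma_I$, and the expected change of $\Phi_i(u_i)$ is zero.

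If $i$ votes, the current tent has height between $\rho_j/8$ and $\rho_j/4$ at $i/n$, and all later tents total at most $\rho_j/16$. Every continuation therefore has $\sigma_I(x_i-y_i)\in[\rho_j/16,\rho_j/2]$. For $v\in[\rho_j,2\rho_j]$, keeping only the part of $\nu$ on $D_j$ gives

$$K(v-\rho_j/16)-K(v+\rho_j/16)\ge w_j\frac{v\rho_j/4}{4^{1-j}}\ge\frac{\theta^2w_j}{16}.$$

As $K$ is non-increasing in $|t|$, every value of $h_i$ on the upper zone exceeds every value on the lower zone by at least $\theta^2w_j/16$. The terms involving $b$ cancel in this comparison.

Thus the mean of $h_i(u_i)$ given the votes has the form $c_i+g_i\phi_i$, with $g_i\gtrsim w_j$. By symmetry, $\mathbb E\sigma_I\phi_i=\mathbb E|\sum\phi|/N_I$. The conditional expected gain from $I$ is therefore at least

$$cw_j\,\mathbb E\Big|\sum\phi\Big|\gtrsim w_j\sqrt{N_I}.$$

*Total gain.* Up to stage $j$, the slope on $I$ is a martingale starting at $\frac14$, with variance at most $\frac1{128}$. So $I$ is active with probability at least $\frac12$.

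Each index has been found in an earlier zone with probability at most $\sum_k\rho_k\le\frac18$. By Markov's inequality, with probability at least $\frac14$, the interval $I$ is active and at least half of its middle indices have not been found. Given such a past, $N_I$ is binomial with mean at least $cn\ell_j\rho_j\gtrsim1$. Hence

$$\mathbb E\big[1_{I\text{ active}}\sqrt{N_I}\big]\gtrsim\sqrt{n\ell_j\rho_j}.$$

There are $1/\ell_j$ intervals at stage $j$, so

$$\mathbb EX(x)\gtrsim\sum_{j\in\mathcal J}w_j\sqrt{n\varepsilon_j}\gtrsim\sqrt n\sum_{j\in\mathcal J}w_j(w_j/W)^{1/3}=\sqrt n\,W.$$

We combine this with Eq. (12), using $\|G\|_n\lesssim W+w_J$. By Eq. (2), the term $-1$ is negligible for $n\ge C$. ∎

## 6 Conclusion

Under uniform outliers, the robustness of a truncated loss depends on how evenly it spreads its weight over dyadic scales. The Student loss of [1], once truncated and tuned, is optimal among admissible losses. It tolerates a corrupted fraction $1-\alpha$ exactly when $\alpha\gg n^{-1/2}(\log n)^{-1/4}$.

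Our lower bound does not cover (a) losses that are not concave in $t^2$, (b) added submodular penalties, such as the smoothness term of [1], or (c) partial orders other than chains. The results are asymptotic, and we have not optimized the constants.

## A Estimation Beyond the Barrier

For $\frac14\le\gamma<\frac12$, the next proposition gives consistency where every admissible loss fails. The idea of iterating a quadratic statistic is due to Chatterjee and Zeitouni [6].

**Proposition 6.** *If $\alpha=n^{-1/2}(\log n)^{-\gamma}$ with $0\le\gamma<\frac12$, then a consistent estimator exists.*

**Proof.** Fix an integer $q$, and an integer $R$ with $(\frac12-\gamma)2^R>\frac12$. Constants may depend on $q$ and $R$. Let $p\asymp\log n$ be the largest integer with $M:=4^{pR}\le\sqrt n$. Ignoring $o(n)$ indices, form $q$ consecutive blocks, each made of $M$ columns of $m=\lfloor n/(qM)\rfloor$ consecutive indices.

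For each block and each $v\in\{0,\frac1q,\dots,1-\frac1q\}$, we test "$x^*>v$ on the block" against "$x^*\le v$ on the block". We estimate $x^*$ on the block by the fraction of tests that choose the first hypothesis. If the tests have vanishing error under both hypotheses, the risk is at most $2/q+o(1)$. It then suffices to let $q$ grow slowly.

*Initial array.* Let $B_j=[\frac jM,\frac{j+1}M)\cap[0,v]$ for $0\le j<M$. Let $N_{ij}$ count the observations of column $i$ that lie in $B_j$, and put

$$\xi_{ij}=\frac{N_{ij}-(1-\alpha)m|B_j|/3}{\sqrt{2m/M}}.$$

The columns are independent. Their covariance matrices are at most the identity, because $\alpha M\le1$.

Under the first hypothesis, all means are zero. Under the second, the means in each column are non-negative and sum to $\mu_0\asymp p^{-\gamma}$. In column $i$ they are supported on rows $g(i),\dots,g(i+1)$, for a non-decreasing $g$ with values in $[0,M]$.

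Call a dyadic interval of original columns *$k$-good* if $g$ rises on it by at most $16^{R-k}$ times its length. The whole block is $R$-good. In a $(k+1)$-good interval, at most $\frac1{16}$ of the dyadic subintervals of any given length fail to be $k$-good.

*One round.* Group the current columns, and likewise the rows, into consecutive groups of $4^p$. Within a column group $I$, consider the pairs $i<i'$ whose smallest common dyadic interval contains $s=s(i,i')\le2^p$ current columns. These pairs satisfy $\sum1/s=p4^{p-1}$. For a row group $H$, define

$$\xi'_{IH}=\frac c{4^p\sqrt p}\sum_{(i,i')}\frac1s\sum_{j\in H}\ \sum_{|j'-j|\le2\cdot16^Rs}\xi_{ij}\xi_{i'j'}.$$

By induction over the $R$ rounds, columns remain independent, and the means remain non-negative with column sums at most $p^{O(1)}$. An entry has mean zero unless its box contains an original entry of positive mean.

The covariance bound also persists. Apart from the prefactor, a unit linear combination of a new column has the form $\sum\xi_i^\top A_{ii'}\xi_{i'}$. Here $\|A_{ii'}\|_F^2\lesssim4^p/s$, and each row and column of $A_{ii'}$ has squared norm $O(1/s)$.

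Expand this sum around the means. The bilinear terms are uncorrelated with each other and with the linear terms, and their total variance is $O(p16^p)$. Each column has at most $2^p$ partners, so by Cauchy–Schwarz the linear terms have variance at most $p^{O(1)}8^p$. A small constant $c$ thus suffices.

*Growth of the signal.* Under the second hypothesis, suppose that after $k$ rounds the means of each $k$-good column sum to at least $\mu_k$. Let $I$ be $(k+1)$-good. For each $s$, at least half of the pairs have both columns and their common interval $k$-good. For such a pair, rows of positive mean differ by at most $16^Rs+1$, so all their products are counted.

We may therefore take $\mu_{k+1}\asymp\sqrt p\,\mu_k^2$. This gives $\sqrt p\,\mu_R\gtrsim(\sqrt p\,\mu_0)^{2^R}$, and so $\mu_R\to\infty$.

After $R$ rounds, the array is a single number with variance at most $1$. Its mean is $0$ under the first hypothesis and at least $\mu_R$ under the second. Comparing it with $\mu_R/2$ gives the required test. ∎
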